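# THE MEASUREMENT RATE-MSE TRADEOFF OF COMPRESSIVE SENSING MATRICES THAT ARE OPTIMAL FOR FULL RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial support recovery with Gaussian matrices achieves a staircase tradeoff between measurement rate and mean square error (MSE). We prove converses for arbitrary matrices under a column energy constraint. They hold in Gaussian noise, for random supports, finitely many amplitude levels and any sublinear sparsity. A matrix that reaches the optimal threshold for full recovery of a signal's amplitude vector and its subvectors cannot go below the staircase. Any other matrix that goes below it at one signal-to-noise ratio must repay the gain at higher ones, according to a tight area inequality. Gaussian matrices attain the staircase away from its jumps, without knowledge of the amplitudes. For fixed sparsity, so do explicit matrices whose decoding time is almost linear in the number of measurements.

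***Index Terms***— Compressive sensing, partial support recovery, MSE, converse, explicit construction.

## 1. INTRODUCTION

The number of noisy linear measurements needed to find the whole support of a signal of fixed sparsity is known to first order, and Gaussian matrices are optimal for every vector of amplitudes [3]. This number is often dictated by weak entries that contribute little to the estimation error.

Blasco-Serrano, Zachariah, Sundman, Thobaben and Skoglund [1, 2] therefore proposed to recover only the strong entries and to treat the others as noise. They obtained an achievable tradeoff between measurement rate and MSE. Its boundary is reached by an exhaustive search, with a parameter tuned to the unknown amplitudes. A converse is difficult because the neglected entries pass through the same matrix as the others, so a structured matrix may make them less harmful than Gaussian noise.

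In this paper, we show that such an advantage always has a price. Among matrices with bounded column energy that are optimal for full recovery, the boundary found in [1] is the exact tradeoff, apart from its finitely many jumps. For all other matrices with bounded column energy, it is optimal in an integrated sense. Both statements hold for random supports of any sublinear size with finitely many amplitude levels. We also remove the tuning and, for fixed sparsity, the exhaustive search and the randomness of the matrix.

*Notation:* Logarithms are natural, $C(x)=\frac12\log(1+x)$ and $\psi_s(x)=x/(1+sx)$. The subvector of $w$ indexed by $\mathcal T$ is $w_{\mathcal T}$, and $\mathbf e_i$ is the $i$th unit vector. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. The quadratic Wasserstein distance is $W_2$. A term $o_P(1)$ tends to zero in probability.

## 2. PROBLEM FORMULATION

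Fix $w\in\mathbb R^k$ with $|w_1|\ge\dots\ge|w_k|>0$, and let $L=L_n$ be positive integers with $L/n\to0$. The signal has $kL$ *spikes* with values $x_a$. For each $j$, there are $L$ spikes of class $j$, with value $w_j/\sqrt L$. Their positions $I_a$ are independent and uniform on $\{1,\dots,n\}$, and
$$X=\sum_a x_a\mathbf e_{I_a}.$$
The expected number of pairs of spikes that share a position is $o(L)$, so $\|X\|^2\to\|w\|^2$ in $L^1$. For $L=1$ this is the model of [1], up to an event of vanishing probability.

At signal-to-noise ratio (SNR) $s>0$ we observe
$$Y=\sqrt s\,\Phi X+Z,\qquad Z\sim\mathcal N(0,\mathbf I_m).$$
Put $b=L\log(n/L)$. A *design of rate $R>0$* is a sequence of $m\times n$ matrices with $m/b\to R$ whose columns satisfy
$$\max_i\|\phi_i\|^2\le(1+o(1))m. \tag{1}$$
The matrices may depend on $w$. They may also be random, independent of $(X,Z)$ and known to the estimator, with a deterministic $o(1)$ in (1). We write
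$$\mathtt{mmse}_n(w,s)=\mathbb E\|X-\mathbb E[X\mid Y,\Phi]\|^2 .$$
The design *fully recovers* $w$ at SNR $s$ if $\mathtt{mmse}_n(w,s)\to0$. For $L=1$ this implies exact support recovery with probability tending to one.

A *nested design* models measurements taken one after another. It is an infinite list of rows for each $n$ such that, for all $0\le R<R'$, rows $\lfloor Rb\rfloor+1,\dots,\lfloor R'b\rfloor$ form a design of rate $R'-R$.

## 3. MAIN RESULTS

Let $E_j=\sum_{i>j}w_i^2$, and define
$$I^\star(w,R,s)=\min_{0\le j\le k}\Big\{\frac jR+C(sE_j)\Big\},\qquad D^\star(w,R,s)=E_\ell, \tag{2}$$
where $\ell$ is the largest minimizer. For $L=1$, the staircase $D^\star$ is the boundary obtained in [1] with the best power fraction $\gamma$.

We call $(w,R,s)$ *regular* if the minimizer is unique. This excludes finitely many $R$ for given $(w,s)$, and finitely many $s$ for given $(w,R)$. The staircase reaches zero at
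$$s_0(w,R)=\max_{\mathcal T\ne\emptyset}\frac{e^{2|\mathcal T|/R}-1}{\|w_{\mathcal T}\|^2}. \tag{3}$$
For $L=1$, this is the optimal threshold of [3].

**Proposition 1.** *Fix $w,R,s$ and $\zeta\in[0,1]$. Suppose that a design of rate $R$ fully recovers every nonempty subvector $w_{\mathcal T}$ at every SNR above $(1+\zeta)s_0(w_{\mathcal T},R)$. Then*
$$\liminf_{n\to\infty}\mathtt{mmse}_n(w,s)\ge D^\star(w,R,s)-c\,\zeta^{1/4},$$
*where $c$ depends only on $w,R,s$.*

The case $\zeta=0$ covers every design that is optimal for full recovery when the amplitudes are unknown. The next result needs no such hypothesis.

**Proposition 2.** *(a) For any design of rate $R$, let $D(s)=\limsup_n\mathtt{mmse}_n(w,s)$. Then, for every $s_1\ge0$,*
$$\int_{s_1}^\infty\psi_s(D(s))\,ds\ \ge\ \int_{s_1}^\infty\psi_s\big(D^\star(w,R,s)\big)\,ds .$$
*(b) For any nested design and fixed $s$, let $D(R)$ be the upper limit of the minimum MSE from the first $\lfloor Rb\rfloor$ rows. Then, for every $R_1\ge0$,*
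$$\int_{R_1}^\infty C(sD(R))\,dR\ \ge\ \int_{R_1}^\infty C\big(sD^\star(w,R,s)\big)\,dR .$$
*For $R_1=0$ the right-hand side equals $k$.*

Thus a design that is no worse than the staircase at all SNRs above $s_1$ agrees with it at almost all of them, even if it was built for this particular $w$. All these bounds are tight.

**Proposition 3.** *There is a nested design, obtained from an i.i.d. Gaussian matrix by setting atypical columns to zero, such that $\mathtt{mmse}_n\to D^\star$ at every regular $(w,R,s)$. An estimator that knows $L$ and a bound $K\ge k$, but not $w$, attains $\|\hat X-X\|^2\to D^\star$ in probability.*

**Proposition 4.** *Let $L=1$ and fix $R$ and $K$. There is a deterministic design of rate $R$, each column of which is computable in time $m^{1+o(1)}$, and a deterministic decoder that uses $m^{1+o(1)}=(\log n)^{1+o(1)}$ arithmetic operations. Neither depends on $k$ or $w$. At every regular $(w,R,s)$ with $k\le K$, the decoder finds exactly the positions of $w_1,\dots,w_\ell$ with probability tending to one, and its MSE tends to $D^\star(w,R,s)$.*

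Both estimators use $s$ only to undo the gain $\sqrt s$.

Two remarks clarify the assumptions. First, the hypothesis of Proposition 1 cannot be dropped. Take $L=1$, $w=(1,1)$ and $C(2s)/2<1/R<C(s)$, so that $D^\star=2$. Set half of the columns in Proposition 3 to zero. With probability tending to $1/2$, exactly one spike is visible and is then recovered. The limiting MSE is at most $3/2$, but full recovery is now impossible at every SNR.

Second, let $L=1$ and consider deterministic matrices. Propositions 1 and 2(a) then extend to the average power constraint of [1], if each error level is required to hold with probability tending to one. Indeed, at least a fraction $\theta/(1+\theta)$ of the columns have energy at most $(1+\theta)m$. Restricting to them, with $\theta\to0$ slowly, preserves the rate and any countable family of such guarantees. Rational SNRs and error levels suffice by monotonicity.

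As an example, take $s=100$ and $(w_1^2,w_2^2,w_3^2)=(0.9,0.09,0.01)$. The MSE falls from $1$ to $0.1$, $0.01$ and $0$ at $R\approx0.90$, $1.17$ and $2.89$. The area under $C(sD^\star)$ is $3$, and no nested design has a smaller area.

## 4. PROOFS

For random designs, all information quantities and distances are computed given $\Phi$ and then averaged. Note that $L=o(m)$.

### 4.1. Information and Estimation Error

Let $N_j\in\mathbb Z^n$ count the spikes of class $j$ at each position, and put $N=(N_1,\dots,N_k)$. Since
$$L\log n-\log L!\le H(N_j)\le\log\binom{n+L-1}{L},$$
we have $H(N_j)=b+O(L)$. Define $\iota_n(w,s)=I(N;Y)/m$.

The first $j$ classes carry at most $jb+O(L)$ nats. By independence and (1), the other classes contribute to $\Phi X$ a covariance of trace at most $(1+o(1))mE_j$. The Gaussian maximum entropy bound gives
$$\iota_n(w,s)\le I^\star(w,R,s)+o(1). \tag{4}$$

**Lemma 1.** *There is a set $\mathcal L$ of positions, determined by $Y$, with the following properties. Let $B$ be the restriction of $N$ to $\mathcal L$, let $\mathcal U$ be the set of spikes outside $\mathcal L$, and let $Q=\sum_{a\in\mathcal U}x_a^2$. Then*
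$$H(B\mid Y)=o(m),\qquad \mathbb EQ\le\mathtt{mmse}_n(w,s)+o(1).$$
*Moreover,*
$$\iota_n(w,s)\ge\frac1R\Big(k-\frac{\mathtt{mmse}_n(w,s)}{w_k^2}\Big)-o(1). \tag{5}$$

*Proof.* Let $\hat X$ be the conditional mean, put $\eta=L/m$, and take $\mathcal L=\{i:|\hat X_i|>\eta/\sqrt L\}$. Then $\mathbb E|\mathcal L|=O(L/\eta^2)$. By Jensen's inequality,
$$H(B\mid Y)\le k\,\mathbb E\log\binom{|\mathcal L|+L}{L}=O(L\log(m/L))=o(m).$$
A spike in $\mathcal U$ that does not share its position causes a squared error of at least $(1-\eta/|w_k|)^2x_a^2$. The spikes that share positions have vanishing expected energy. This proves the bound on $\mathbb EQ$.

The pair $(Y,B)$ determines the number $u_j$ of spikes of class $j$ in $\mathcal U$, and hence $Q$. These spikes can be placed in at most $\binom{n+u_j-1}{u_j}\le(n/L)^{u_j}e^{2L}$ ways. Since $\sum_ju_j\le LQ/w_k^2$,
$$H(N\mid Y)\le b\,\mathbb EQ/w_k^2+o(m),$$
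which gives (5). ∎

The set $\mathcal U$ depends on the data, and $\Phi$ need not be a restricted isometry. The next lemma supplies a substitute that holds for every design.

**Lemma 2.** *There is an orthogonal projector $\Pi$ of corank $o(m)$, depending only on $\Phi$, such that*
$$\mathbb E\max_{\mathcal U}\Big(\Big\|\Pi\sum_{a\in\mathcal U}x_a\phi_{I_a}\Big\|^2-m\sum_{a\in\mathcal U}x_a^2\Big)=o(m),$$
*where the maximum is over all sets of spikes.*

*Proof.* Put $\Lambda=\sqrt{m/L}$. Let $\Pi$ project onto the eigenspaces of $\Phi\Phi^T/n$ with eigenvalue at most $\Lambda$. Its corank is $O(m/\Lambda)=o(m)$. The vectors $v_a=\Pi\phi_{I_a}$ are independent and satisfy $\mathbb E\langle v_a,y\rangle^2\le\Lambda\|y\|^2$ for every $y$.

All suprema below are over $u$ with $|u_a|\le|x_a|$. By (1), it suffices to show that
$$\Delta=\mathbb E\sup_u\Big|\sum_{a\ne a'}u_au_{a'}\langle v_a,v_{a'}\rangle\Big|=o(m).$$
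The double sum is four times the average, over all sets $\mathcal B$ of spikes, of its part with $a\in\mathcal B$ and $a'\notin\mathcal B$. Fix $\mathcal B$, condition on the vectors outside it, and put $y_u=\sum_{a'\notin\mathcal B}u_{a'}v_{a'}$. Symmetrization and the contraction inequality [4, Ch. 4], with independent signs $\sigma_a$, give
$$\begin{aligned}\mathbb E\sup_u\sum_{a\in\mathcal B}|x_a||\langle v_a,y_u\rangle|
&\le\sup_u\sum_{a\in\mathcal B}|x_a|\,\mathbb E|\langle v_a,y_u\rangle|+2\,\mathbb E\sup_u\Big\langle\sum_{a\in\mathcal B}\sigma_a|x_a|v_a,\,y_u\Big\rangle\\
&\le\|x\|_1\sqrt\Lambda\,\Big(\sup_u\|y_u\|+2\|w\|\max_i\|\phi_i\|\Big).\end{aligned}$$
For the last term we used $\sup_u\langle g,y_u\rangle=\sum_{a'\notin\mathcal B}|x_{a'}||\langle g,v_{a'}\rangle|$ and the Cauchy-Schwarz inequality.

Now $\|x\|_1\sqrt\Lambda=o(\sqrt m)$ and $\mathbb E\sup_u\|y_u\|^2\le O(m)+\Delta$. Hence $\Delta\le o(\sqrt m)\sqrt{O(m)+\Delta}$, which forces $\Delta=o(m)$. ∎

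**Lemma 3.** *Fix $s,\delta>0$. For every design,*
$$\iota_n(w,s+\delta)-\iota_n(w,s)\le\frac\delta2\,\psi_s(\mathtt{mmse}_n(w,s))+o(1). \tag{6}$$
*If $Y'=\sqrt s\,\Phi'X+Z'$ comes from a second design with $m'$ rows and independent noise, then*
$$I(N;Y'\mid Y)\le m'\,C(s\,\mathtt{mmse}_n(w,s))+o(m), \tag{7}$$
*where $\mathtt{mmse}_n$ refers to $Y$ alone.*

*Proof.* Observing at SNR $s+\delta$ is equivalent to observing $Y$ together with $Y''=\sqrt\delta\,\Phi X+Z''$, where $Z''$ is fresh noise. Let $V=\sum_{a\in\mathcal U}x_a\phi_{I_a}$, with $\mathcal U$ from Lemma 1. The pair $(Y,B)$ determines $\Phi X-V$, $Q$ and $W=\sqrt sV+Z$. For any function $\hat V$ of $(Y,B)$, the maximum entropy bound gives
$$I(N;Y''\mid Y)\le H(B\mid Y)+I(N;Y''\mid Y,B)\le o(m)+\frac\delta2\,\mathbb E\|V-\hat V\|^2 .$$
Choose
$$\hat V=\frac{\sqrt s\,Q}{1+sQ}\,\Pi W+\frac1{\sqrt s}(\mathbf I-\Pi)W.$$
Then
$$\|V-\hat V\|^2=\frac{\|\Pi V-\sqrt s\,Q\,\Pi Z\|^2}{(1+sQ)^2}+\frac{\|(\mathbf I-\Pi)Z\|^2}{s}.$$
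The last term has mean $o(m)$. For the first, use Lemma 2, the bound $\mathbb E|\|Z\|^2-m|=o(m)$, and
$$\mathbb E|\langle\Pi V,Z\rangle|\le\sum_a|x_a|\,\mathbb E|\langle v_a,Z\rangle|=O(\sqrt{Lm})=o(m).$$
Since $Q\le\|w\|^2$, these give $\mathbb E\|V-\hat V\|^2\le m\,\mathbb E\psi_s(Q)+o(m)$. The function $\psi_s$ is increasing and concave, so Lemma 1 yields (6).

For (7), let $\Pi'$ be the projector of Lemma 2 for $\Phi'$. The observations $Y$, $\Pi'Y'$ and $(\mathbf I-\Pi')Y'$ are independent given $N$. Therefore
$$I(N;Y'\mid Y)\le I(N;(\mathbf I-\Pi')Y')+H(B\mid Y)+I(N;\Pi'Y'\mid Y,B).$$
The first term is $o(m)$, since it concerns a signal of total variance $O(m)$ in $o(m)$ dimensions. In the third term, subtract the part of the signal that $(Y,B)$ determines. By Lemma 2, the rest has energy at most $sm'\mathbb EQ+o(m)$, in at most $m'$ dimensions. The maximum entropy bound and Lemma 1 give (7). ∎

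### 4.2. Designs That Are Optimal for Full Recovery

We use two transport inequalities. Talagrand's inequality [5] states that
$$W_2^2(\mu,\nu)\le2\sigma^2D_{\rm KL}(\mu\|\nu)\quad\text{for }\nu=\mathcal N(a,\sigma^2\mathbf I_m). \tag{8}$$
Next, let each of $U$ and $U'$ be a square-integrable vector plus independent standard Gaussian noise. Their Fisher informations are at most $m$, so the HWI inequality for Lebesgue measure [6, Cor. 20.13] gives
$$|h(U)-h(U')|\le\sqrt m\,W_2(U,U'). \tag{9}$$

*Proof of Proposition 1.* We suppress $R$. Let $v$ be a nonempty subvector of $w$, of length $k_v$. Apply (5) at SNRs just above $(1+\zeta)s_0(v)$, and lower the SNR by means of (6). This gives
$$\liminf_n\iota_n(v,s_0(v))\ge k_v/R-O(\zeta). \tag{10}$$
We claim that, for every subvector $v$ and every $t>0$,
$$\liminf_n\iota_n(v,t)\ge I^\star(v,t)-O(\sqrt\zeta), \tag{11}$$
with a constant depending only on $w$ and $R$.

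We use induction on $k_v$. The empty vector is trivial, and for $t\ge s_0(v)$ the claim follows from (10). Suppose then that $t<t_0=s_0(v)$. Let $\mathcal T$ attain the maximum in (3) for $v$, and put $P=\|v_{\mathcal T}\|^2$. Then
$$s_0(v_{\mathcal T})=t_0,\qquad |\mathcal T|/R=C(t_0P).$$
Write $\Phi X=V_1+V_2$, where $V_1$ comes from the classes in $\mathcal T$. The two parts are independent.

Let $\mu$ be the law of $\sqrt{t_0}V_1+Z$. Let $\nu$ be Gaussian with the same mean and covariance $(1+t_0P)\mathbf I$. By (1) and (10),
$$D_{\rm KL}(\mu\|\nu)\le m\big(C(t_0P)-\iota_n(v_{\mathcal T},t_0)\big)+o(m)\le(O(\zeta)+o(1))m.$$
By (8), $W_2(\mu,\nu)\le(O(\sqrt\zeta)+o(1))\sqrt m$.

Multiply both vectors by $\sqrt{t/t_0}$, add independent Gaussian noise of variance $1-t/t_0$, and add $\sqrt tV_2$. None of these steps increases $W_2$. The first vector now has the law of $Y$ at SNR $t$. The second has the law of a translate of $\sqrt tV_2+\sqrt{1+tP}\,Z$. By (9),
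$$\iota_n(v,t)\ge C(tP)+\iota_n\Big(v_{\mathcal T^c},\frac t{1+tP}\Big)-O(\sqrt\zeta)-o(1).$$
The induction hypothesis applies to $v_{\mathcal T^c}$, and
$$C(tP)+I^\star\Big(v_{\mathcal T^c},\frac t{1+tP}\Big)=\min_{\mathcal T'\supseteq\mathcal T}\Big\{\frac{k_v-|\mathcal T'|}R+C(t\|v_{\mathcal T'}\|^2)\Big\}\ge I^\star(v,t).$$
This proves (11).

Put $D_-=\liminf_n\mathtt{mmse}_n(w,s)$. Combining (4), (6) and (11),
$$\frac\delta2\psi_s(D_-)\ge I^\star(w,s+\delta)-I^\star(w,s)-O(\sqrt\zeta).$$
The function $I^\star(w,\cdot)$ is piecewise smooth, with right derivative $\frac12\psi_s(D^\star)$ at $s$. Hence, for $0<\delta\le1$,
$$\psi_s(D_-)\ge\psi_s(D^\star)-O(\delta+\sqrt\zeta/\delta).$$
Take $\delta=\zeta^{1/4}$, or let $\delta\to0$ if $\zeta=0$. The result follows because $\psi_s'$ is bounded away from zero on $[0,\|w\|^2]$. ∎

### 4.3. Arbitrary Designs

*Proof of Proposition 2.* (a) The function $D$ is nonincreasing. If it does not tend to zero, the left integral is infinite. Assume therefore that $D(s)\to0$ as $s\to\infty$.

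Let $0<s_1<s_2$, and sum (6) over a partition of $[s_1,s_2]$. Let $n\to\infty$ and then refine the partition. The integrand is monotone, so the Riemann sums converge. Using (4) at $s_1$ and (5) at $s_2$,
$$\frac12\int_{s_1}^{s_2}\psi_s(D(s))\,ds\ge\frac1R\Big(k-\frac{D(s_2)}{w_k^2}\Big)-I^\star(w,R,s_1).$$
As $s_2\to\infty$, the right-hand side tends to $k/R-I^\star(w,R,s_1)$. This equals $\frac12\int_{s_1}^\infty\psi_s(D^\star)\,ds$, because $I^\star$ has derivative $\frac12\psi_s(D^\star)$ at regular points and equals $k/R$ for large $s$.

(b) Argue in the same way, summing (7) over consecutive groups of rows. For $R_1>0$ this gives
$$\int_{R_1}^\infty C(sD(R))\,dR\ge k-R_1I^\star(w,R_1,s).$$
The function $RI^\star=\min_j\{j+RC(sE_j)\}$ has derivative $C(sD^\star)$ at regular points. It tends to zero as $R\to0$ and equals $k$ for large $R$. This identifies the right-hand side.

The cases $s_1=0$ and $R_1=0$ follow by monotone convergence. ∎

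### 4.4. Gaussian Matrices

Put $\epsilon=(L/m)^{1/3}$ and $r=b/m$. Let $P_{\mathcal S}^\perp$ project onto the orthogonal complement of the columns indexed by $\mathcal S$. For $|\mathcal S|\le KL$, define
$$J(\mathcal S)=\frac12\log\frac{\|P_{\mathcal S}^\perp Y\|^2}m+(r+\sqrt\epsilon)\frac{|\mathcal S|}L .$$
Let $\mathcal A$ be the set of spike positions.

**Lemma 4.** *Let $(w,R,s)$ be regular and $k\le K$. Suppose that the columns are $\mathcal N(0,\mathbf I_m)$ and that any $2KL$ of them are independent. With probability tending to one, every $\mathcal S$ with $J(\mathcal S)\le\min J+\epsilon$ satisfies*
$$|\mathcal S\setminus\mathcal A|\le2\sqrt\epsilon L,\qquad\|X_{\mathcal A\setminus\mathcal S}\|^2=D^\star+o(1).$$
*If $L=1$, every such $\mathcal S$ is the set of positions of $w_1,\dots,w_\ell$, except with probability $O(e^{-cm^{1/3}})$ for some $c>0$.*

*Proof.* Condition on the positions. For $\mathcal T\subseteq\mathcal A$, the variable $\|P_{\mathcal T}^\perp Y\|^2$ is distributed as $(1+s\|X_{\mathcal A\setminus\mathcal T}\|^2)\chi^2_{m-|\mathcal T|}$. Since $\epsilon^2m/L\to\infty$, a union bound over at most $2^{kL}$ sets gives
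$$\Big|\frac12\log\frac{\|P_{\mathcal T}^\perp Y\|^2}m-C(s\|X_{\mathcal A\setminus\mathcal T}\|^2)\Big|\le\epsilon\quad\text{for all }\mathcal T\subseteq\mathcal A, \tag{12}$$
except with probability $O(e^{-c\epsilon^2m})$.

Next let $\mathcal T=\mathcal S\cap\mathcal A$ and $j=|\mathcal S\setminus\mathcal A|\ge1$. Given $Z$ and the true columns, the ratio $\|P_{\mathcal S}^\perp Y\|^2/\|P_{\mathcal T}^\perp Y\|^2$ has the beta law with parameters $(m-|\mathcal S|)/2$ and $j/2$. By the Chernoff bound, it is at most $t$ with probability at most
$$t^{(m-|\mathcal S|)/2}(em/j)^{j/2}.$$
There are at most $2^{kL}\binom nj\le e^{bj/L+O(L)}$ such sets. Taking $t=e^{-2(rj/L+\epsilon)}$, we obtain
$$J(\mathcal S)\ge J(\mathcal S\cap\mathcal A)+\sqrt\epsilon\,|\mathcal S\setminus\mathcal A|/L-\epsilon\quad\text{for all }\mathcal S, \tag{13}$$
except with probability $e^{-\epsilon m+O(L\log(m/L))}$.

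For a near-minimizer $\mathcal S$, (13) gives the bound on $|\mathcal S\setminus\mathcal A|$ and also $J(\mathcal T)\le\min J+2\epsilon$. Comparing with the positions of the first $\ell$ classes and using (12),
$$\frac{|\mathcal T|}{RL}+C(s\|X_{\mathcal A\setminus\mathcal T}\|^2)\le I^\star+o_P(1). \tag{14}$$
Let $E(t)$ interpolate the values $E_j$ linearly. Then $\|X_{\mathcal A\setminus\mathcal T}\|^2\ge E(|\mathcal T|/L)-o_P(1)$. The function $t/R+C(sE(t))$ is concave between consecutive integers, so $\ell$ is its only minimizer on $[0,k]$. Thus (14) forces $|\mathcal T|/L\to\ell$ and then $\|X_{\mathcal A\setminus\mathcal T}\|^2\to E_\ell$.

For $L=1$, the positions are distinct except with probability $O(1/n)$, and the error terms are then deterministic. For large $n$, the set $\mathcal S$ therefore consists of $\ell$ true positions and leaves energy exactly $E_\ell$. If $0<\ell<k$, then $|w_\ell|>|w_{\ell+1}|$, since otherwise the function above would be strictly concave around its minimizer. This identifies $\mathcal S$. ∎

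*Proof of Proposition 3.* Draw $\lfloor b\log b\rfloor$ rows with i.i.d. $\mathcal N(0,1)$ entries, and let all later rows be zero. Set a column to zero if, for some $t\le b\log b$, the energy of its first $t$ entries differs from $t$ by more than $b^{3/4}$. This is a nested design. Since $L=o(b)$, a union bound shows that no true column is affected, with probability tending to one. We may therefore run and analyze the estimator on the unmodified matrix.

Let $\mathcal S$ minimize $J$. Put $\hat X_i=\langle\phi_i,Y\rangle/(m\sqrt s)$ for $i\in\mathcal S$, and $\hat X_i=0$ otherwise. If this formula were applied at all positions of $\mathcal A$, its total expected squared error there would be $O(L/m)$.

For $i\notin\mathcal A$, the variables $g_i=\langle\phi_i,Y\rangle/\|Y\|$ are independent standard Gaussians given $(\mathcal A,Y)$. Let $j=\lfloor2\sqrt\epsilon L\rfloor$. Since $\mathbb Ee^{g_i^2/4}=\sqrt2$ and $\log\binom nj=o(m)$, the sum of the $j$ largest $g_i^2$ is $o_P(m)$. The false positions thus contribute $o_P(1)$ to the error. By Lemma 4, $\|\hat X-X\|^2\to D^\star$ in probability.

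Projecting $\hat X$ onto the ball of radius $2\|w\|$ makes the squared error uniformly integrable. Hence $\limsup_n\mathtt{mmse}_n\le D^\star$. In particular, the design fully recovers every vector above its threshold (3). Proposition 1 with $\zeta=0$ gives the matching lower bound. ∎

### 4.5. Explicit Matrices

*Proof of Proposition 4.* Put
$$p=\lceil(\log\log n)^{1/3}\rceil,\qquad\tau=\lceil\sqrt p\,\rceil,\qquad q=2^{p+\tau},\qquad d=\lceil R\log q\rceil .$$
We may assume that $n$ is a power of two. Otherwise, use the first $n$ columns for the next power of two, which multiplies error probabilities by at most $2^k$.

*Inner matrices.* Let $M=q^4$, and identify $q$ symbols with distinct elements of the field of size $M^d$. A *seed* is a polynomial of degree less than $2K$ over this field. There are $2^{O(p^2)}=(\log n)^{o(1)}$ seeds.

Each seed defines a $d\times q$ matrix. Evaluate the polynomial at a symbol and read the result as $d$ digits $u\in\{0,\dots,M-1\}$. The column of that symbol has entries $G^{-1}((u+\frac12)/M)$, rounded to precision $1/M$, where $G$ is the standard normal distribution function.

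Take a uniformly random seed. If we omit the rounding and replace each $\frac12$ by an independent uniform variable on $(0,1)$, we obtain $2K$-wise independent Gaussian columns. Lemma 4 applies to them with $(n,m)=(q,d)$. Except with probability $O(e^{-c\sqrt d})$, the following also hold.

1. All digits lie between $\sqrt M$ and $M-\sqrt M$. The two matrices then differ by $O(q^{-2})$ in each entry.
2. Every set of at most $K$ Gaussian columns has smallest singular value at least one. Indeed, a given column is within $\sqrt K$ of the span of $K-1$ others with probability $e^{-\Omega(d\log d)}$, and there are $e^{O(d)}$ choices.
3. The true columns have energy at most $d+d^{3/4}$.

By the first two facts, the projectors and the observations for the two matrices differ by $e^{-\Omega(d)}$. By (12) and (13), all residual norms are of order $\sqrt d$. The two versions of $J$ therefore differ by $o(\epsilon)$. Consequently, minimizing $J$ for the explicit matrix returns exactly the symbols of the $\ell$ largest entries, except with probability $O(e^{-cp^{1/3}})$ on average over seeds.

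When measuring, we replace inner columns of energy above $d+d^{3/4}$ by zero. The decoder keeps the unmodified columns. By the third fact, the error bound still holds.

*Outer code.* Call the first $\tau$ bits of a column index its *tag*. Read the remaining bits, padded with zeros, as the coefficients of a polynomial over the field of size $2^{2p^3}$, starting with the constant term. It has at most $n_0=\lceil\log_2n/(2p^3)\rceil$ coefficients. Evaluate it at $n_1=\lceil(1+1/p)n_0\rceil$ distinct points. The field is large enough, and the resulting Reed-Solomon code corrects $n_1/(4p)$ errors for large $n$.

Split each value into $2p^2$ pieces of $p$ bits and attach the tag to every piece. This produces $2p^2n_1$ inner symbols, one for each block of $d$ rows. Assign the seeds to the blocks cyclically. The column of $\Phi$ is the concatenation of the corresponding inner columns. It satisfies (1), and
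$$m=2p^2n_1d=(R+o(1))\log n.$$

*Decoding.* Minimize $J$ in every block. For each tag that is returned in more than half of the blocks, assemble its pieces and apply the Reed-Solomon decoder. Missing or ambiguous pieces are filled with zeros. Retain at most $K$ of the resulting indices.

In any fixed block, the symbols of the $k$ spikes are independent and uniform. This holds because the tag and the constant coefficient of a uniform index are independent and uniform. Each seed is used at most twice its equal share. Hence the expected number of wrongly decoded blocks is
$$O(p^2n_1e^{-cp^{1/3}})=o(n_1/p).$$
With probability tending to one, at most $n_1/(4p)$ blocks are wrong and the $k$ tags are distinct. Exactly the $\ell$ desired tags are then selected, and their indices are decoded correctly.

Estimate the selected entries by $\langle\phi_i,Y\rangle/(m\sqrt s)$. The normalized Gram matrix of the true inner columns is bounded and, for a random seed, tends to the identity in probability. Averaging over blocks shows that the same holds for the full columns. Thus $\|\hat X-X\|^2\to E_\ell$ in probability. Since $\|\hat X\|^2=O(\|Y\|^2/m)$ is uniformly integrable, the MSE has the same limit.

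Each block takes $2^{O(Kp)}=m^{o(1)}$ operations, and there are $m^{o(1)}$ tags. Reed-Solomon encoding and decoding take $n_1(\log n_1)^{O(1)}$ field operations [7]. This gives the stated running times. ∎

## 5. RELATED PRIOR WORK AND CONCLUSION

For fixed sparsity, the achievability of the staircase is due to [1, 2], which build on the multiple-access approach of [3]. For random matrices with independent entries, converses for partial recovery appear in [8, 9]. For Gaussian matrices in certain ranges of growing sparsity, the one-step curve was established in [10] and a multi-step curve in [11]. Proposition 3 is close to these works and serves here to show tightness. The MSE bound of [12] covers arbitrary matrices, but it is a worst case over amplitudes and is not sharp in its constant. Propositions 1 and 2 apply to each amplitude vector, allow structured matrices, and are attained.

Several ideas in the proofs come from elsewhere. For Gaussian matrices at linear sparsity, relations corresponding to (6) and (7) are known as identities [13, 14]. Integrating such relations is the area argument of coding theory [15]. Lemma 3 shows that one direction survives for every matrix satisfying (1) at sublinear sparsity. That capacity-achieving codes resemble Gaussian inputs below their threshold was observed in [16]. Combining Talagrand's inequality with Wasserstein continuity of entropy is the method of Polyanskiy and Wu [17] for the corner point of the interference channel. We apply it recursively to the bottleneck groups of one common codebook. Proposition 4 uses Justesen's device of varying the inner code [18], and splitting an index into separately recovered pieces is familiar from coded compressed sensing [19].

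In conclusion, under the column constraint (1), optimality for full recovery determines the best measurement rate-MSE tradeoff at every regular point. A design can improve on it only by giving up accuracy at a higher SNR or, if it is nested, at a higher rate. We have not determined the smallest MSE at a single prescribed $(w,R,s)$ for a design that accepts these losses. The explicit construction is limited to fixed sparsity, and its guarantee is asymptotic.
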